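# Short proofs for clustering with qualitative information

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a complete graph whose edges are labeled "+" (similar) or "−" (dissimilar), we seek a partition of the vertices that contradicts as few labels as possible. Charikar, Guruswami and Wirth (J. Comput. System Sci. 71 (2005) 360–383) proved that a region-growing algorithm rounds the natural linear program within a factor of 4, however its centers are chosen.

We give a simpler proof of this theorem, for the same algorithm and in the same generality. One estimate covers both positive and negative mistakes, and the vertices need not be sorted. We also show that if the rounding is allowed to choose its centers, then two linear inequalities suffice to prove a deterministic factor 3 approximation.

*Keywords:* Correlation clustering; Approximation algorithm; LP rounding; Region growing

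## 1. Introduction

In many clustering tasks, all that is known about two items is whether they have been judged alike. Such judgments need not be consistent, so one looks for the partition that overrules the fewest of them.

In graph terms, the input is a complete graph on a set $V$ of $n$ vertices, each edge being positive or negative. A *mistake* of a partition is a positive edge between two clusters or a negative edge within one. The problem MinDisAgree asks for a partition with the fewest mistakes.

### 1.1. Previous and related work

Bansal et al. [3] found the first constant factor approximation. The main algorithmic result of Charikar et al. [6, Theorem 5] is that their rounding procedure, AlgComplete, achieves factor 4.

The bulk of their proof concerns an iteration that cuts out a ball. They sort the vertices by distance from the center and charge each edge to its farther endpoint. Negative and positive mistakes are handled separately, with further splits at distances $\frac38$ and $\frac34$, respectively. Two of the resulting four cases require minimizing a linear function over an interval, and one also needs a bound on prefix averages of the sorted distances. The extensions by Puleo and Milenkovic [13] and Gleich et al. [10] build on this analysis; Jafarov [11] gives an exposition.

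Other algorithms have better ratios. Ailon et al. [2] obtained expected ratio 3 by clustering a random pivot with its positive neighbors, and van Zuylen and Williamson [14] made this deterministic. These are the shortest earlier proofs of a constant ratio that we know. They identify mistakes with inconsistently labeled triangles and average over the pivot. Recently, Cao and Xu [4] gave another short proof of factor 3 by summing over centers and triples, and Adriaens [1] obtained that factor from a random metric decomposition. More elaborate methods reach 2.06 with the same linear program [7], and less than 2 with stronger relaxations [8,9]. None of these results gives the guarantee for AlgComplete, which holds for *every* sequence of centers.

### 1.2. Our results

*Arbitrary centers:* We prove Theorem 5 of [6] in full. The new step is to compare each vertex with the *whole* ball, whether or not it belongs to the ball. The estimate is then symmetric about distance $\frac12$, so the arguments for positive and negative mistakes become one. The sorting, the prefix averages and both minimizations disappear. From [6] we retain the accounting by iterations, the treatment of singletons, and the idea of summing triangle inequalities over edges with a common endpoint.

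*Chosen centers:* A reader may want only the consequence that some deterministic polynomial time algorithm comes within a factor 4 of the linear program. For this we give a still shorter proof, which yields factor 3. Unlike the argument of [14], it involves no counting of triangles and no averaging over pivots.

The rule for choosing centers, and the idea of comparing the score of the center with that of another vertex, come from Kalhan et al. [12], who refined a rule of Charikar, Gupta and Schwartz [5]. Kalhan et al. score a ball of radius $\frac15$ and remove one of radius $\frac25$, obtaining factor 5 at every vertex. We observe that, for the total number of mistakes, the analysis becomes immediate when both radii are $\frac13$.

Neither ratio is new; the contribution is the proofs. They use no outside result except that linear programs can be solved in polynomial time.

### 1.3. Organization

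Section 2 sets up the linear program. Section 3.1 proves the factor 4 theorem. Section 3.2, which can be read independently of it, treats chosen centers, and Section 3.3 notes the limits of both arguments.

## 2. The linear program

Put $s_{ij}=0$ if $ij$ is positive and $s_{ij}=1$ if it is negative. The relaxation has a *length* $x_{ij}=x_{ji}$ for each pair, with $x_{ii}=0$:

$$
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{ij\text{ positive}}x_{ij}+\sum_{ij\text{ negative}}(1-x_{ij})\\[2mm]
\text{subject to} & x_{ik}\le x_{ij}+x_{jk}\quad\text{for all } i,j,k,\\
& 0\le x_{ij}\le 1\quad\text{for all } i,j.
\end{array}\tag{1}
$$

The *LP cost* of an edge is thus $c_{ij}=|s_{ij}-x_{ij}|$. A partition gives a feasible solution, with length 0 within clusters and 1 between them, whose cost is its number of mistakes. Hence the optimum of (1) is a lower bound for MinDisAgree.

Both algorithms below repeatedly remove a cluster $C$ from the set $S$ of unclustered vertices. Such an iteration *settles* the edges within $C$ and those between $C$ and $S-C$. For a target ratio $\alpha$, define the *surplus* of an edge (up to scaling, the "profit" of [12]) by

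$$
g_{ij}=\begin{cases}\alpha c_{ij}-1&\text{if } ij \text{ is a mistake},\\ \alpha c_{ij}&\text{otherwise}.\end{cases}
$$

Only a mistake can have negative surplus. We regard $ii$ as a positive loop, which is never a mistake and has surplus zero. The total surplus of the edges settled in an iteration is then

$$
\Gamma=\frac12\sum_{j\in C}\sum_{i\in C}g_{ij}+\sum_{j\in S-C}\sum_{i\in C}g_{ij}.\tag{2}
$$

Each edge is settled exactly once, which gives the following.

**Observation 1.** *If $\Gamma\ge0$ in every iteration, then the number of mistakes is at most $\alpha$ times the LP cost of $x$.*

## 3. MinDisAgree on complete graphs

### 3.1. The four approximation

Here is the algorithm of [6], applied to any feasible solution $x$.

> **AlgComplete**
>
> Start with $S=V$. While $S$ is nonempty:
>
> 1. Take any $u\in S$, and write $d_i=x_{ui}$.
> 2. Let $T=\{i\in S-\{u\}: d_i\le\frac12\}$ and $\Delta=\sum_{i\in T}(4d_i-1)$.
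> 3. If $\Delta\ge0$, set $C=\{u\}$. Otherwise set $C=\{u\}\cup T$.
> 4. Output $C$ and remove it from $S$.

Step 3 is the test in [6] of whether the average distance from $u$ to $T$ is at least $\frac14$. When $T$ is empty, the two choices coincide.

Take $\alpha=4$. The idea is that the edges in doubt have surplus at least $4d_i-1$ under the first choice, and at least $1-4d_i$ under the second. Step 3 selects the choice for which these bounds have a nonnegative sum.

#### 3.1.1. Singleton cluster

Suppose $\Delta\ge0$. For $i\in T$ we have $c_{ui}\ge\min\{d_i,1-d_i\}=d_i$, so the edges from $u$ to $T$ have total surplus at least $\Delta$. Any other mistake is a positive edge longer than $\frac12$, whose surplus is positive. Hence $\Gamma\ge0$.

#### 3.1.2. Cluster with $T$

Suppose $\Delta<0$. By (2), it suffices to show that

$$
\sum_{i\in C}g_{ij}\ge0\qquad\text{for every } j\in S.\tag{3}
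$$

Fix $j$ and let $r=|d_j-\frac12|$. For $i\in C$, the edge $ij$ is cut exactly when $d_j>\frac12$. It is therefore correct exactly when $s_{ij}$ is the integer nearest to $d_j$, with $\frac12$ rounded down. So $|s_{ij}-d_j|$ equals $\frac12+r$ for a mistake and $\frac12-r$ otherwise. The triangle inequality gives $|x_{ij}-d_j|\le d_i$, and thus, for all $i\in C$ (including $i=j$ if $j\in C$),

$$
c_{ij}\ \ge\ |s_{ij}-d_j|-d_i\ =\ \tfrac12\pm r-d_i,\tag{4}
$$

with the plus sign for mistakes and the minus sign otherwise.

If $r\ge\frac14$, then every mistake has $c_{ij}\ge\frac34-d_i\ge\frac14$, so every term of (3) is nonnegative.

If $r<\frac14$, then (4) gives $4c_{ij}\ge2-4d_i$ for a mistake and $4c_{ij}\ge1-4d_i$ otherwise. Either way $g_{ij}\ge1-4d_i$. Since $d_u=0$,

$$
\sum_{i\in C}g_{ij}\ \ge\ \sum_{i\in C}(1-4d_i)\ =\ 1-\Delta\ >\ 0.
$$

#### 3.1.3. Summary

Every iteration has $\Gamma\ge0$, so Observation 1 completes the proof of the following.

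**Theorem 1** (Charikar, Guruswami and Wirth [6, Theorem 5]). *For every feasible solution $x$ of (1) and every choice of centers, the number of mistakes made by* AlgComplete *is at most four times the LP cost of $x$. With $x$ optimal, it is a factor 4 approximation algorithm for* MinDisAgree *on complete graphs.* □

Vertices at distance exactly $\frac12$ may equally well be left out of $T$, since the two signs in (4) agree when $r=0$. The proof therefore also covers the variant used in [6] for cluster deletion.

### 3.2. Choosing the center

If the algorithm chooses its centers, the test in step 3 is unnecessary. Truncate the lengths by setting $z_{ij}=\min\{3x_{ij},1\}$, and take as center a median for $z$.

> **AlgMedian**
>
> Start with $S=V$. While $S$ is nonempty:
>
> 1. Take $u\in S$ minimizing $Z(u)=\sum_{j\in S}z_{uj}$.
> 2. Output $C=\{i\in S:x_{ui}\le\frac13\}$ and remove it from $S$.

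**Theorem 2.** *For every feasible solution $x$ of (1), the number of mistakes made by* AlgMedian *is at most three times the LP cost of $x$.*

**Proof.** Take $\alpha=3$. If $i\in C$ and $j\in S-C$, then $g_{ij}$ is $3x_{ij}-1$ or $3-3x_{ij}$, according to the label. Hence

$$
g_{ij}\ \ge\ z_{ij}-1\ =\ z_{ij}-z_{uj}.
$$

If $i,j\in C$, then $g_{ij}$ is $3x_{ij}$ or $2-3x_{ij}$. The smaller of these is $2z_{ij}-3x_{ij}$, and $3x_{ij}\le3x_{ui}+3x_{uj}=z_{ui}+z_{uj}$. Hence

$$
g_{ij}\ \ge\ 2z_{ij}-z_{ui}-z_{uj}.
$$

Substituting both bounds in (2), and using the choice of $u$,

$$
\Gamma\ \ge\ \sum_{i\in C}\sum_{j\in S}(z_{ij}-z_{uj})\ =\ \sum_{i\in C}\bigl(Z(i)-Z(u)\bigr)\ \ge\ 0.
$$

Observation 1 now applies. □

This rounding never reads the labels. It takes $O(n^2)$ arithmetic operations if the sums $Z$ are updated as vertices leave $S$. It also never separates a pair at distance 0 or joins a pair at distance 1. Fixing such lengths in (1) therefore recovers the factor 3 of [14] for instances in which prescribed pairs must be kept together or apart.

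### 3.3. Approximation limitations

As bounds for all feasible solutions, both theorems are tight on a single positive edge. AlgComplete cuts this edge when its length is $\frac14$, and AlgMedian cuts it when its length is $\frac13+\varepsilon$.

The freedom to choose any center in Theorem 1 is not shared by the pivoting algorithm of [2]. Suppose the positive edges form a star with $k$ leaves. Pivoting on its center makes $\binom k2$ mistakes, while the partition into singletons makes $k$. On the other hand, random pivoting does not need to solve a linear program, whereas both algorithms analyzed here do.
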